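# A short proof of the selection theory for null-beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Oftadeh (2021) based their theory of principal variable analysis on uniform expansions of the estimated nulled power and signal-to-noise ratio. We derive these expansions from the minimization problem that defines the beamformer. One Cauchy–Schwarz estimate handles both indices, for active and non-active covariates together, and a variance bound handles the sampling error. The rate conditions are weaker than the original ones. Counterexamples show that the published statements need a missing factor, a different remainder in one expansion, a condition that identifies a constant, and a different stopping rule. We prove the corrected statements.

**MSC2020 subject classifications:** Primary 62H12; secondary 62J05.

**Keywords and phrases:** Random-effects regression, principal variable analysis, null-beamforming, selection consistency.

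## 1. Introduction

Studies in genomics and neuroimaging often record many responses that are driven by a few members of a large, shared pool of covariates. A model for $J$ such responses, each measured $n$ times, is

$$y_j=X\beta_j+\varepsilon_j,\qquad 1\le j\le J. \tag{1.1}$$

Here $X=(x_1,\dots,x_p)$ is an $n\times p$ design, the random coefficient vector $\beta_j$ has covariance matrix $\Sigma$, and the error $\varepsilon_j$ is independent of $\beta_j$. The aim is to find the covariates whose coefficients vary across responses.

Random effects can be selected by penalizing a likelihood [4] or a moment criterion [2]. Zhang and Oftadeh [14] instead adapted minimum variance beamforming [12, 13]. Their principal variable analysis (PVA) picks covariates one at a time by signal-to-noise ratio (SNR), nulling those already picked. Their main results, Theorems 3.1 and 3.2 of [14], expand the estimated nulled power and SNR uniformly over the nulled set.

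The proof in [14] is the only one we know, and three features make it long. First, it expands quadratic forms in the inverse and squared inverse of the response covariance, and then inverts block matrices of these expansions case by case. Secondly, it studies the covariance estimator through five lemmas resting on an exponential inequality for mixing sequences. Finally, it refers to a further argument in [13] for the passage from known to estimated covariance.

We replace each of these parts. First, we describe a filter by its gains on the covariates and compare it with the noise-free optimum, which gives all four population expansions at once. Secondly, we bound the covariance error by second moments. Finally, we show that this error changes both indices by a small relative amount, whatever the nulled set.

The reduction to gains is the variational form of a classical identity for random-coefficient regression [10]. That identity is also used in multi-source beamforming [6, 9], and it appears for the active set in [14, Proposition B.2]. The noise-free gains are familiar from [11], and a related reduction is solved for one interfering source in [7]. What we add is the use of the identity on a set that includes non-active covariates, together with the uniform estimate (B.5).

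Some statements in [14] are false as printed, so they cannot be proved verbatim. Section 2 recalls the method, and Section 3 states the results and lists the differences. Section 4 gives the counterexamples and Section 5 concludes. Appendix A matches our formulas with the published ones, and Appendix B contains the proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the unnormalized Frobenius norm, and $e_k$ for a coordinate vector. Orders of matrices refer to the spectral norm.

## 2. Methodology

All definitions here, except the ratio rule, come from [14]. As in the theory there, $X$ is deterministic, $\|x_k\|^2=n$, and $\operatorname{cov}(\varepsilon_j)=\sigma^2I_n$ with $\sigma^2>0$ fixed. Thus

$$C=\operatorname{cov}(y_j)=X\Sigma X^T+\sigma^2I_n\succeq\sigma^2I_n .$$

For $\nu\subseteq\{1,\dots,p\}$, let $x_\nu$ be the matrix with columns $x_k$, $k\in\nu$.

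### 2.1. Power and signal-to-noise ratio

For a set $\omega$ and a covariate $a\notin\omega$, the null-beamformer $w=w_{a|\omega}$ solves

$$\min w^TCw\quad\text{subject to}\quad x_a^Tw=1,\quad x_\omega^Tw=0. \tag{2.1}$$

The nulled power and the nulled SNR are

$$\gamma_{a|\omega}=w^TCw,\qquad \mathrm{SNR}_{a|\omega}=\frac{\gamma_{a|\omega}}{\sigma^2\|w\|^2}.$$

In place of the closed form of $w$, our proofs use the first-order condition. If $M$ is positive definite and $u$ minimizes $u^TMu$ over an affine set, then

$$v^TMu=0\quad\text{for every difference }v\text{ of two points of the set.} \tag{2.2}$$

### 2.2. Estimation of the response covariance

Let $\hat C=(\hat c_{ik})=J^{-1}\sum_j(y_j-\bar y)(y_j-\bar y)^T$ and $\tau_{nJ}=\sqrt{\log(n)/J}$, and fix $h\ge0$. Thresholding [1] gives $\hat C_h=(\hat c_{ik}I(|\hat c_{ik}|>h\tau_{nJ}))$. Shrinkage [8] then gives

$$\hat C_{hs}=\hat C_h+\min(1,b^2/d^2)\,(\hat\mu I_n-\hat C_h),$$

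where $\hat\mu=\operatorname{tr}(\hat C_h)/n$, $d=\|\hat C_h-\hat\mu I_n\|_F$ and

$$b^2=\frac1{J^2}\sum_{j=1}^J\sum_{i,k=1}^n\{(y_{ij}-\bar y_i)(y_{kj}-\bar y_k)-\hat c_{ik}\}^2I(|\hat c_{ik}|>h\tau_{nJ}).$$

If $d=0$, then $\hat C_{hs}=\hat C_h$. Using $\hat C_{hs}$ for $C$ in Section 2.1 defines $\hat w$, $\hat\gamma_{a|\omega}$ and $\widehat{\mathrm{SNR}}_{a|\omega}$.

### 2.3. Principal variable analysis

Start from $\omega_0=\emptyset$. At step $m$, rank the values $\widehat{\mathrm{SNR}}_{k|\omega_{m-1}}$, $k\notin\omega_{m-1}$, as $z_1\ge\dots\ge z_L$, breaking ties by index. If $m\ge2$ and the stopping rule is met, return $\hat\nu=\omega_{m-1}$. Otherwise add the top-ranked covariate to form $\omega_m$. We consider two rules.

*Elbow rule* [14]. The elbow is the point $(i,z_i)$ farthest from the chord joining $(1,z_1)$ to $(L,z_L)$. Let $\mu_l$ and $\theta_l$ be the mean and standard deviation of the values ranked after it. Stop if $z_1-\mu_l\le c_0\theta_l$, where $c_0>0$ is fixed.

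*Ratio rule.* Stop if $z_1\le c_1z_L$, where $c_1>1$ is fixed.

## 3. Theory

Let $\nu_0$ be the set of active covariates and $\Sigma_0$ the corresponding block of $\Sigma$. The noise covariance is $A=C-x_{\nu_0}\Sigma_0x_{\nu_0}^T$. Put

$$R_{\nu\nu'}=x_\nu^TA^{-1}x_{\nu'}/n,\qquad F_{\nu\nu'}=R_{\nu\nu'}-R_{\nu\nu_0}R_{\nu_0\nu_0}^{-1}R_{\nu_0\nu'}.$$

Terms indexed by an empty set are omitted. Constants below do not depend on $n$, $p$ or $J$, and $rn$ stands for its integer part.

**(C0).** Model (1.1) holds, and the $y_j$ are strictly stationary in some order.

**(C1).** For some $0<r\le1$, we have $1\le|\nu_0|\le rn$. The matrix $x_{\nu_0}$ has full column rank, and $\Sigma_0$ and $A$ are positive definite.

**(C2).** For some $\alpha_0\ge0$, both $R_{\nu\nu}$ and $R_{\nu\nu}^{-1}$ are $O(n^{\alpha_0})$, uniformly over $|\nu|\le rn$.

**(C3).** $F_{\nu\nu}^{-1}=O(n^{\alpha_0})$, uniformly over $\nu$ disjoint from $\nu_0$ with $|\nu|\le rn$.

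**(C4).** For some $\zeta_0>0$ and uniformly over the same $\nu$, the matrix $Z=x_{\nu_0\cup\nu}$ satisfies $Z^TA^{-2}Z=\zeta_0Z^TA^{-1}Z+O(1)$.

**(C5).** $\max_i\mathbb E|y_{i1}|^{4\eta_0}=O(1)$ for some $\eta_0>1$.

**(C6).** In some order, the $y_j$ have strong mixing coefficients $\alpha(k)\le\exp(-\tau_2k^{\kappa_2})$, with $\tau_2,\kappa_2>0$.

**(C7).** $c_2n^{-\alpha_1}\le\lambda_{\min}(\Sigma_0)\le\lambda_{\max}(\Sigma_0)=O(1)$, with $c_2>0$, $\alpha_1\ge0$ and $3\alpha_0+\alpha_1<1$.

**Remark 3.1.** These conditions ask no more than the proofs in [14] use. Condition (C5) drops the exponential tail bound assumed there. Condition (C7) comes from [14, Theorem B.2], which defines the exponent $\alpha_1$ of the main theorems under the stronger restriction $6\alpha_0+5\alpha_1\le1$.

Two conditions are stated as they are used rather than as they are printed. The printed (C1) calls $A$ invertible, while the proofs treat it as positive definite. The printed (C4) displays only the off-diagonal block, while the proof of [14, Theorem B.3] applies it to the diagonal blocks too. Setting 4.1 shows that the off-diagonal block is not enough. If the variance components outside $\nu_0$ vanish, then $A=\sigma^2I_n$ and both points are automatic, with $\zeta_0=\sigma^{-2}$.

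Call $(a,\omega)$ *admissible* if $a\notin\omega$ and $|(\omega\cup\{a\})\setminus\nu_0|\le rn$. This includes the range $|\omega|<rn$ of [14]. Write $\nu_1=\omega\cap\nu_0$, $\nu_2=\omega\setminus\nu_0$ and

$$\delta_n=n^{-1+3\alpha_0+\alpha_1}=o(1).$$

For $a\notin\nu_0$, let

$$f=F_{aa}-F_{a\nu_2}F_{\nu_2\nu_2}^{-1}F_{\nu_2a}.$$

For $a\in\nu_0$, let $D$ have columns $e_k\in\mathbb R^{\nu_0}$, $k\in\nu_1$, and let

$$\begin{aligned}
Q&=\Sigma_0^{-1}-\Sigma_0^{-1}D(D^T\Sigma_0^{-1}D)^{-1}D^T\Sigma_0^{-1},& q&=e_a^TQe_a,\\
\Phi&=R_{\nu_0\nu_0}^{-1}+R_{\nu_0\nu_0}^{-1}R_{\nu_0\nu_2}F_{\nu_2\nu_2}^{-1}R_{\nu_2\nu_0}R_{\nu_0\nu_0}^{-1},&\psi&=e_a^TQ\Phi Qe_a .
\end{aligned}$$

The first theorem concerns the nulled power.

**Theorem 3.1.** *Assume (C0)–(C3), (C5)–(C7) and $n\tau_{nJ}=o(1)$ as $n,J\to\infty$. Uniformly over admissible pairs:*

*(i) If $a\notin\nu_0$, then*

$$\hat\gamma_{a|\omega}=\frac1{nf}+O_p(n^{-2+4\alpha_0+\alpha_1}+n^{\alpha_0}\tau_{nJ}).$$

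*(ii) If $a\in\nu_0$, then*

$$\hat\gamma_{a|\omega}=\frac1q+\frac{\psi}{nq^2}+O_p(n^{-2+6\alpha_0+2\alpha_1}+n\tau_{nJ}).$$

The second shows that the SNR stays bounded at non-active covariates and diverges at active ones.

**Theorem 3.2.** *Assume (C4) in addition. Uniformly over admissible pairs:*

*(i) If $a\notin\nu_0$, then*

$$\widehat{\mathrm{SNR}}_{a|\omega}=\frac1{\zeta_0\sigma^2}+O_p(\delta_n+n\tau_{nJ}).$$

*(ii) If $a\in\nu_0$, then $nq/\psi\ge c/\delta_n$ for a constant $c>0$, and*

$$\widehat{\mathrm{SNR}}_{a|\omega}=\frac{nq}{\zeta_0\sigma^2\psi}\{1+O(\delta_n)\}\{1+O_p(n\tau_{nJ})\}.$$

*The last factor may be replaced by an additive term $O_p(n^2\tau_{nJ})$.*

**Corollary 3.1.** *Under the conditions of Theorem 3.2:*

*(i) $P(\omega_{|\nu_0|}=\nu_0)\to1$ for the PVA run without stopping.*

*(ii) If $p>|\nu_0|$, the ratio rule gives $P(\hat\nu=\nu_0)\to1$.*

*(iii) If $|\nu_0|=o(p)$, the elbow rule gives $P(\hat\nu\supseteq\nu_0)\to1$.*

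**Remark 3.2.** The results with the same numbers in [14] assume $n^2\tau_{nJ}=o(1)$. They compare with ours as follows.

| Result in [14] | Status |
|---|---|
| Theorem 3.1(i) | Proved, with a smaller remainder. |
| Theorem 3.1(ii) | Its second term lacks the factor $q^{-2}$ (Setting 4.1). Proved with this factor and a smaller remainder. |
| Theorem 3.2(i) | The limit is proved. The printed rate $n^{-2+4\alpha_0+2\alpha_1}$ is false, and our rate $\delta_n$ is attained in Setting 4.2. |
| Theorem 3.2(ii) | Proved, with an explicit rate and with the misprint $\eta_0$ read as $\zeta_0$. |
| Corollary 3.1 | False for the elbow rule (Setting 4.3). Proved for the ratio rule. |

## 4. Counterexamples

Let $n$ be even, $p=n/2$, $J=n^{10}$, $\sigma^2=1$ and $\nu_0=\{1\}$. Let $x_1$ equal $0$ in its first $n/2$ entries and $\sqrt2$ in the others, and let $x_k=\sqrt n\,e_k$ for $2\le k\le p$. Take $\beta_{1j}\sim N(0,2)$ and all other coefficients zero. The errors $\varepsilon_{2j}$ are $N(0,1)$, and all other errors are uniform on $\{-1,1\}$. All these variables are independent.

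Then $C=I_n+2x_1x_1^T$ and $n^2\tau_{nJ}=o(n^{-2})$. Our conditions and those of [14] hold with $r=1/2$, $\alpha_0=\alpha_1=0$ and $\zeta_0=1$. By Lemmas B.1 and B.2, estimation changes each index by a factor $1+o_p(n^{-3})$.

**Setting 4.1 (The missing factor and the constant $\zeta_0$).** Here $\gamma_{1|\emptyset}=(x_1^TC^{-1}x_1)^{-1}=2+1/n$, while $q=1/2$ and $\psi=1/4$. The printed Theorem 3.1(ii) gives $2+1/(4n)+O_p(n^{-2})$, which is wrong. Also, the columns of $X$ are orthogonal, so the off-diagonal block of (C4) holds for every $\zeta_0$. That block alone therefore cannot imply the limit $1/(\zeta_0\sigma^2)$.

**Setting 4.2 (The remainder).** In this setting only, replace $x_2$ by $(x_1+\sqrt n\,e_2)/\sqrt2$. The conditions still hold. With $\lambda=1+2n$,

$$\mathrm{SNR}_{2|\emptyset}=\frac{x_2^TC^{-1}x_2}{x_2^TC^{-2}x_2}=\frac{1+\lambda^{-1}}{1+\lambda^{-2}}=1+\frac1{2n}+O(n^{-2}).$$

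The error has exact order $\delta_n=1/n$, whereas the printed Theorem 3.2(i) asserts $O_p(n^{-2})$.

**Setting 4.3 (The elbow rule).** By Corollary 3.1(i), $\omega_1=\{1\}$ with probability tending to one. For $k\ge2$ we have $w_{k|\{1\}}=e_k/\sqrt n$, and the constraint $x_1^T\hat w=0$ gives $\hat w^TC\hat w=\|\hat w\|^2$. With $\Delta=\hat C_{hs}-C$, Lemma B.1 yields, uniformly in $k$,

$$\widehat{\mathrm{SNR}}_{k|\{1\}}=1+\frac{\hat w^T\Delta\hat w}{\|\hat w\|^2}=(\hat C_{hs})_{kk}+O(\|\Delta\|^2).$$

By Lemma B.2 and its proof, $\|\Delta\|^2=O_p(n^2\log(n)/J)$. With probability tending to one, thresholding leaves the diagonal unchanged, and $d\ge1$ because the eigenvalues of $C$ range from $1$ to $1+2n$. Shrinkage then moves each entry by at most $b^2/d=O_p(n^2/J)$. Hence, uniformly in $k$,

$$\widehat{\mathrm{SNR}}_{k|\{1\}}=\hat c_{kk}+o_p(J^{-1/2}).$$

For $3\le k\le p$ we have $\hat c_{kk}=1-\bar y_k^2=1+O_p(n/J)$ uniformly, whereas $\sqrt J(\hat c_{22}-1)$ converges in law to $N(0,2)$. So with probability tending to $1/2$, covariate 2 ranks first and $z_1-z_2>c_0(z_2-z_L)$. Since $\mu_l\le z_2$ and $\theta_l\le z_2-z_L$, the rule does not stop, and a non-active covariate is selected. Thus $\limsup P(\hat\nu=\nu_0)\le1/2$ for every fixed $c_0$.

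## 5. Conclusion

Up to small relative errors, the nulled power is a signal term $s$ plus a noise term $g$, and the nulled SNR is $(1+s/g)/(\zeta_0\sigma^2)$. The ratio $s/g$ is zero at a non-active covariate and at least of order $1/\delta_n$ at an active one. The PVA therefore picks all the active covariates first, and a stopping rule that uses this gap recovers them exactly. A single random quantity, $\|\hat C_{hs}-C\|$, controls the sampling error for all covariates and nulled sets, so no union bound is needed.

## Appendix A: The existing statements

In the notation of [14], our $Q$ is $\Sigma^{-1}_{\nu_0\setminus\nu_1}$. The matrix $\Psi$ defined there equals $\Sigma_0Q\Phi Q\Sigma_0$, so $e_a^T\Sigma_0^{-1}\Psi\Sigma_0^{-1}e_a=\psi$. The main terms printed in [14, Theorem 3.1] are therefore $1/(nf)$ and $1/q+\psi/n$.

With $\eta_0$ read as $\zeta_0$, as in [14, Theorem B.3], the printed Theorem 3.2(ii) is

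$$\widehat{\mathrm{SNR}}_{a|\omega}=\frac{nq}{\zeta_0\sigma^2\psi(1+o(1))}+\frac{q^2}{\zeta_0\sigma^2(1+o(1))}+O_p(n^2\tau_{nJ}).$$

Theorem B.1 below gives $q=O(n^{\alpha_1})$ and $\psi/(nq)=O(\delta_n)$. The ratio of the second term to the first is thus $O(n^{-1+3\alpha_0+3\alpha_1})$, which is $o(1)$ when $6\alpha_0+5\alpha_1\le1$. So our Theorem 3.2(ii) implies the printed one.

It is also remarked in [14] that the condition $m_n\tau_{nJ}=o(1)$ suffices, where $m_n$ counts the non-zero entries of $C$. Since $m_n\ge n$, our condition covers this case.

## Appendix B: Technical details and proofs

### B.1. Theory with known covariance

For an admissible pair, define

$$(s,g)=\begin{cases}\big(0,\ 1/(nf)\big),&a\notin\nu_0,\\ \big(1/q,\ \psi/(nq^2)\big),&a\in\nu_0.\end{cases}$$

**Theorem B.1.** *Under (C1)–(C3) and (C7), uniformly over admissible pairs, $g>0$ and*

$$\gamma_{a|\omega}=s+g\{1+O(\delta_n)\}. \tag{B.1}$$

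*If $a\notin\nu_0$, then $g=O(n^{-1+\alpha_0})$. If $a\in\nu_0$, then $g=O(\delta_ns)$ and $\lambda_{\min}(\Sigma_0)\le s\le\lambda_{\max}(\Sigma_0)$. If (C4) also holds, then*

$$\mathrm{SNR}_{a|\omega}=\frac{1+s/g}{\zeta_0\sigma^2}\{1+O(\delta_n)\}. \tag{B.2}$$

### B.2. Theory with estimated covariance

**Lemma B.1.** *Suppose that $\epsilon=\|\hat C_{hs}-C\|/\sigma^2\le1/4$. Then $\hat C_{hs}$ is positive definite and, whenever (2.1) is feasible,*

$$|\hat\gamma_{a|\omega}/\gamma_{a|\omega}-1|\le\epsilon,\qquad\|\hat w-w\|\le2\epsilon\|w\|.$$

*Consequently $\widehat{\mathrm{SNR}}_{a|\omega}/\mathrm{SNR}_{a|\omega}=1+O(\epsilon)$, with an absolute constant.*

**Lemma B.2.** *Under (C0), (C5) and (C6), $\|\hat C_{hs}-C\|_F=O_p(n\tau_{nJ})$.*

### B.3. Proofs

*Proof of Theorem B.1.* Let $\nu=(\omega\cup\{a\})\setminus\nu_0$, $Z=(x_{\nu_0},x_\nu)$ and $S=\operatorname{diag}(\Sigma_0,0)$, so that $C=ZSZ^T+A$. The positive semidefinite matrix $Z^TA^{-1}Z$ is invertible because $R_{\nu_0\nu_0}$ and $F_{\nu\nu}$ are. With $H=R_{\nu_0\nu_0}^{-1}R_{\nu_0\nu}$, its inverse is

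$$G=\frac1n\begin{pmatrix}R_{\nu_0\nu_0}^{-1}+HF_{\nu\nu}^{-1}H^T&-HF_{\nu\nu}^{-1}\\-F_{\nu\nu}^{-1}H^T&F_{\nu\nu}^{-1}\end{pmatrix}. \tag{B.3}$$

Since $F_{\nu\nu}\succeq0$, we have $H^TR_{\nu_0\nu_0}H\preceq R_{\nu\nu}$. Then (C2) gives $H=O(n^{\alpha_0})$, and (C3) gives $G=O(n^{-1+3\alpha_0})$. Put $\delta=\|G\|/\lambda_{\min}(\Sigma_0)=O(\delta_n)$. Then

$$v^TGv\le\delta\,v^TSv\quad\text{for all }v\text{ supported on }\nu_0. \tag{B.4}$$

*Step 1: Reduction to gains.* For any filter $w$, let $u=Z^Tw$ be its vector of gains and put $w_u=A^{-1}ZGu$. Then $Z^Tw_u=u$, so $(w-w_u)^TAw_u=0$ and

$$w^TCw=u^T(S+G)u+(w-w_u)^TA(w-w_u).$$

The constraints in (2.1) say only that $u\in\mathcal U=\{u:u_a=1,\ u_\omega=0\}$. Hence the null-beamformer is $w_u$, where from now on $u$ minimizes $u^T(S+G)u$ over $\mathcal U$. Let $\mathcal V$ be the space of differences of points of $\mathcal U$. Its members vanish on $\omega\cup\{a\}$, so they satisfy (B.4).

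*Step 2: The noise-free optimum.* We exhibit $u_0\in\mathcal U$ such that

$$u_0^TSu_0=s,\qquad u_0^TGu_0=g,\qquad v^TSu_0=0\ \text{ for all }v\in\mathcal V.$$

Since $u_0\ne0$, this also shows that $g>0$.

If $a\notin\nu_0$, take $u_0=e_a$. Then $Su_0=0$, and (B.3) gives $G_{aa}=(F_{\nu\nu}^{-1})_{aa}/n=1/(nf)$. This is $O(n^{-1+\alpha_0})$ by (C3).

If $a\in\nu_0$, the definition of $Q$ gives $D^TQ=0$, and $v^T\Sigma_0Qe_a=v_a$ whenever $D^Tv=0$. Taking $v=e_a$ shows that $Qe_a\ne0$. Taking $v=Qe_a$ then shows that $q=(Qe_a)^T\Sigma_0Qe_a>0$. So $u_0=Qe_a/q$, padded with zeros, lies in $\mathcal U$ and has the first and third properties. It has the second because the upper left block of $G$ is $\Phi/n$. By (B.4), $g\le\delta s$. As $\|u_0\|\ge1$, we have $s\ge\lambda_{\min}(\Sigma_0)$. By the third property $u_0$ minimizes the $S$-form over $\mathcal U$, so $s\le e_a^T\Sigma_0e_a\le\lambda_{\max}(\Sigma_0)$.

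*Step 3: Comparison.* Let $v=u-u_0\in\mathcal V$ and $t=v^T(S+G)v$. By (2.2) and Step 2,

$$t=-v^T(S+G)u_0=-v^TGu_0 .$$

The Cauchy–Schwarz inequality and (B.4) give $t^2\le g\,v^TGv\le g\delta t$. Therefore

$$0\le t\le\delta g. \tag{B.5}$$

Expanding $u=u_0+v$, we obtain

$$\gamma_{a|\omega}=s+g-t,\qquad u^TGu=g-2t+v^TGv\in[g-2t,\ g].$$

The first relation proves (B.1). Under (C4), the second relation and the bound $\|Gu\|^2\le\|G\|\,u^TGu$ give

$$\|w_u\|^2=(Gu)^TZ^TA^{-2}Z(Gu)=\zeta_0u^TGu+O(\|Gu\|^2)=\zeta_0g\{1+O(\delta_n)\}.$$

Dividing (B.1) by $\sigma^2\|w_u\|^2$ proves (B.2). □

*Proof of Lemma B.1.* Since $C\succeq\sigma^2I_n$, we have $(1-\epsilon)C\preceq\hat C_{hs}\preceq(1+\epsilon)C$. Minimizing over the common constraint set gives the first bound. For $v=\hat w-w$, (2.2) gives $v^T\hat C_{hs}\hat w=0=v^TCw$. Hence

$$(1-\epsilon)\sigma^2\|v\|^2\le v^T\hat C_{hs}v=-v^T(\hat C_{hs}-C)w\le\epsilon\sigma^2\|v\|\,\|w\|,$$

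which gives the second. □

*Proof of Lemma B.2.* We use Davydov's inequality ([3]; see [5, Corollary A.2]). If $U$ and $V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, and $\rho>2$, then

$$|\operatorname{cov}(U,V)|\le K\alpha^{1-2/\rho}(\mathbb E|U|^\rho\,\mathbb E|V|^\rho)^{1/\rho}$$

for an absolute constant $K$.

The estimators are unchanged by reordering the $y_j$ or subtracting their common mean. So we may assume that the $y_j$ are centred and ordered as in (C6). Take $\rho=2\eta_0$. By (C5), the variables $y_{ij}$ and $y_{ij}y_{kj}$ have bounded $\rho$th moments. By (C6), $\sum_l\alpha(l)^{1-2/\rho}=O(1)$. Their averages over $j$ therefore have variance $O(1/J)$, uniformly in $i$ and $k$. Summing over the entries gives $\|\bar y\|^2=O_p(n/J)$ and

$$\|\hat C-C\|_F\le\Big\|\frac1J\sum_jy_jy_j^T-C\Big\|_F+\|\bar y\|^2=O_p(n/\sqrt J).$$

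Thresholding moves each entry by at most $h\tau_{nJ}$, so $\|\hat C_h-\hat C\|_F\le hn\tau_{nJ}$. For shrinkage,

$$\|\hat C_{hs}-\hat C_h\|_F=\min(d,b^2/d)\le b.$$

Centring cannot increase a sum of squares, so $b^2\le J^{-2}\sum_j\|y_j-\bar y\|^4$. By Minkowski's inequality, $\mathbb Eb^2\le16\,\mathbb E\|y_1\|^4/J=O(n^2/J)$. Adding the three bounds proves the lemma. □

*Proof of Theorems 3.1 and 3.2.* By Lemmas B.1 and B.2, each estimated index equals its population value times $1+O_p(n\tau_{nJ})$, simultaneously for all admissible pairs.

In (B.1), use $s=0$ and $g=O(n^{-1+\alpha_0})$ for $a\notin\nu_0$, and $s=O(1)$ and $g=O(\delta_n)$ for $a\in\nu_0$. This gives Theorem 3.1.

In (B.2), use $s=0$ for $a\notin\nu_0$, and $g/s=\psi/(nq)=O(\delta_n)$ for $a\in\nu_0$. This gives Theorem 3.2. For the additive form, $1=(x_a^Tw)^2\le n\|w\|^2$ implies $\mathrm{SNR}_{a|\omega}\le n\gamma_{a|\omega}/\sigma^2=O(n)$. □

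*Proof of Corollary 3.1.* Every pair with $\omega\subseteq\nu_0$ and $a\notin\omega$ is admissible. Uniformly over these pairs and in probability, Theorem 3.2 shows that the active values diverge and the non-active values tend to $1/(\zeta_0\sigma^2)>0$. Induction on the step proves (i).

While an active covariate remains, $z_1/z_L$ diverges in probability, uniformly over the steps. Once none remains, $z_1/z_L\to1$ in probability. This proves (ii).

For (iii), distance from the chord is proportional to vertical distance, so the elbow rule is invariant under increasing affine maps of the values. At a step with $k\ge1$ active covariates left, rescale so that $z_1=1$ and $z_L=0$. The chord then has heights $\ell_i=1-(i-1)/(L-1)$. By Theorem 3.2 and $|\nu_0|=o(p)$, there is a sequence $\xi\to0$ such that, with probability tending to one, $z_{k+1}\le\xi$ and $\ell_{k+1}\ge1-\xi$ at all such steps.

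The elbow $i$ then satisfies $|\ell_i-z_i|\ge1-2\xi$. If $i>k$, then $z_i\le\xi$. If $i\le k$, then $\ell_i\ge1-\xi$, which forces $z_i\le2\xi$ once $\xi<1/3$. In both cases $\mu_l,\theta_l\le2\xi$, so for small $\xi$ the rule does not stop. □
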